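\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{Sharp Limits for Sequential Detection of\\ Repeated Changes in Mean and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change detector that runs on a stream must learn each new regime from the data, so a late alarm leaves it less prepared for the next change. We determine what can be achieved under this feedback. The observations are independent and Gaussian, the mean and variance jump repeatedly between unknown values, and the false alarm rate is at most $1/\gamma$. We show that a restarted scan with a single threshold is optimal signal by signal: after a threshold shift of $O(\log\log\gamma)$, it raises every alarm no later than any competitor, for as long as the competitor makes no error. The optimal delays obey an explicit recursion. They depend on the direction of a change, but the ability to keep up with a signal does not. All changes of size $J$ can be followed when they are more than $(\log\gamma)/J$ samples apart, and this constant cannot be improved. Here $J$ is a symmetric divergence of Jensen--Shannon type. The number of changes that can be followed before the first error has a phase transition at this spacing. It is bounded below the threshold and is a power of $\gamma$ above it. At the threshold it has order $(\log\gamma)^{1/3}$, and its limit law is the explosion time of a Riccati diffusion.
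\end{abstract}

\section{Introduction}

Suppose that the distribution of a sequence $X_1,X_2,\ldots$ changes at unknown times $\nu_1<\nu_2<\cdots$. A sequential detector should raise one alarm after each change and before the next, and should otherwise stay silent. For a single change between known distributions $\theta_0$ and $\theta_1$, this problem is solved by CUSUM \cite{page,lorden,moustakides}. At an average run length (ARL) of $\gamma$, the best expected detection delay is asymptotically $\log\gamma/D(\theta_1\|\theta_0)$, where $D$ is the Kullback--Leibler (KL) divergence.

Streaming applications have many changes, and neither distribution is known at any of them. Ahad, Davenport and Xie \cite{adx} considered this problem for joint changes in mean and variance. They asked for one threshold, fixed in advance, that serves for all changes, together with a relation between its delays and its false alarms. Since the KL divergence is asymmetric, they proposed a symmetrized statistic, DAS-CUSUM. Their sensor data also show that the changes interact: an alarm raised in the middle of a transition corrupts the next pre-change estimate and produces false alarms. Their analysis, however, concerns one change from a known distribution.

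This leaves the basic questions about repeated changes open. Does a single threshold lose anything? How does the delay at one change affect the delay at the next? How often may a signal change before no detector can keep up, and is the answer symmetric in the two distributions?

In this work we answer these questions for Gaussian signals, with sharp constants. The converse bounds hold for every procedure with a controlled false alarm rate, including those that reuse old data or are tailored to the signal. The symmetric quantity that governs the problem turns out to be
\begin{equation}\label{eq:J}
J(\theta,\theta')=\frac12\log\frac{\sigma^2+\sigma'^2+(\mu-\mu')^2/2}{2\sigma\sigma'},
\qquad \theta=(\mu,\sigma^2),\quad\theta'=(\mu',\sigma'^2).
\end{equation}
If a signal switches between $\theta$ and $\theta'$ every $n$ samples, the critical spacing is $n=(\log\gamma)/J$. This is exactly twice the spacing that suffices for the first change. Between the two values the delays grow from one change to the next, until every procedure misses a change.

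Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} formalizes the problem. The procedure is described in Section~\ref{sec:procedure}. Section~\ref{sec:theory} states the results and outlines the proofs, and Section~\ref{sec:numbers} works through an example. Complete proofs are in the Appendix.

\section{Related work}\label{sec:related}

Lai \cite{lai} developed change-of-measure lower bounds for a single change and used false alarm constraints that are local in time. We use both ideas. Unknown pre-change parameters were treated in \cite{ps,laixing}, and Hawkins and Zamba \cite{hz} gave a generalized likelihood ratio (GLR) chart for unknown mean and variance. Saha and Ramdas \cite{sr} recently attained the delay $\log\gamma/D(\theta_1\|\theta_0)$ with both distributions unknown, provided the pre-change sample is much longer than $\log\gamma$. Changes interact when the segments have length comparable to $\log\gamma$, which is the regime studied here.

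For multiple changes in the mean, restarted scans are analyzed in \cite{maillard,yu,besson}. The closest of these is Yu, Madrid Padilla, Wang and Rinaldo \cite{yu}. They show that all changes are detected when the spacing times the squared jump exceeds a large enough multiple of a logarithmic term, and they give lower bounds on the rate. Constants are not identified. Gafni, Iyengar and Zeevi \cite{giz} study how a missed change contaminates later tests, and obtain regret bounds up to constants. We are not aware of a sharp spacing threshold for sequential detection, or of a lower bound that couples successive delays. Offline, Jang and Walther \cite{jw} find sharp constants for Gaussian mean changes, and they count changes through disjoint significant intervals. Our procedure selects such intervals greedily from the left.

Symmetric change statistics were advocated in \cite{bb,liu,adx}. The divergence that arises below is a parametric form of the generalized Jensen--Shannon divergence in Gutman's classification problem \cite{gutman}. The cost of one step in Theorem~\ref{thm:exponent} is the corresponding error exponent, and the way we combine steps follows Freidlin and Wentzell \cite{fw}. The diffusion in Theorem~\ref{thm:window} is known from random Schr\"odinger operators \cite{fl} and from noisy maps near a tangency \cite{hhs}. Our test statistic is of Bartlett's type \cite{bartlett}. What is new is the optimality theory for whole sequences of alarms.

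\section{Problem statement}\label{sec:problem}

A \emph{signal} consists of times $1=\nu_0<\nu_1<\cdots$ and parameters $\theta_k=(\mu_k,\sigma_k^2)$ with $\theta_k\ne\theta_{k-1}$. The observations are independent, and $X_t$ has the Gaussian density $f_{\theta_k}$ on the segment $\nu_k\le t<\nu_{k+1}$. This segment has length $n_k=\nu_{k+1}-\nu_k$. A signal may have finitely many changes, or none.

A \emph{procedure} $T$ is a sequence of stopping times $1=T_0<T_1<\cdots$, possibly randomized or eventually infinite. For $k\ge1$, the alarm $T_k$ is \emph{false} if no change has occurred since the previous one, that is, in $(T_{k-1},T_k]$. We call $T$ \emph{$\gamma$-valid} if
\begin{equation}\label{eq:valid}
\PP(\text{a false alarm occurs at time }t)\le1/\gamma\qquad\text{for every signal and every }t.
\end{equation}
This implies an ARL of at least $\gamma/2$. An ARL constraint alone would be too weak here, since it permits a rule that ignores the data and follows a fixed schedule with probability close to one.

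On a given signal, the number of changes that $T$ \emph{tracks} before its first error is
\[
M(T)=\sup\{k:\ \nu_j\le T_j<\nu_{j+1}\text{ for all }j\le k\}.
\]
We write $L=\log\gamma$, and all limits are taken as $\gamma\to\infty$. A competing procedure may be chosen with knowledge of the signal on which it will be judged. It only has to satisfy \eqref{eq:valid}.

\subsection{The information in one change}

The information that $a$ samples from $\theta$ and $b$ samples from $\theta'$ carry against the absence of a change is
\begin{equation}\label{eq:G}
G(a,b;\theta,\theta')=\min_\phi\{aD(\theta\|\phi)+bD(\theta'\|\phi)\}
=\frac{a+b}2\log v_\lambda-\frac a2\log\sigma^2-\frac b2\log\sigma'^2 ,
\end{equation}
where $\lambda=b/(a+b)$ and $v_\lambda=(1-\lambda)\sigma^2+\lambda\sigma'^2+\lambda(1-\lambda)(\mu-\mu')^2$. The minimizer $\omega_\lambda$ is the Gaussian with the same first two moments as $(1-\lambda)f_\theta+\lambda f_{\theta'}$.

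In $(a,b)$, the function $G$ is continuous, concave and homogeneous of degree one, and hence superadditive. It vanishes when $ab=0$. Its partial derivatives are $D(\theta\|\omega_\lambda)$ and $D(\theta'\|\omega_\lambda)$. So for $\theta\ne\theta'$ it is strictly increasing in each argument when the other is positive. Also
\[
G(a,b;\theta,\theta')=G(b,a;\theta',\theta),\qquad G(a,a;\theta,\theta')=2aJ(\theta,\theta').
\]
We abbreviate $G_k(a,b)=G(a,b;\theta_{k-1},\theta_k)$.

\section{A restarted scan with a single threshold}\label{sec:procedure}

\subsection{Proposed procedure}

For $s<u\le t$, split $X_s,\ldots,X_t$ into the $a=u-s$ samples before $u$ and the remaining $b=t-u+1$ samples. Let $S_1$ and $S_2$ be the sums of squared deviations of the two parts from their own means. Let $S$ be the same sum for all $m=a+b$ samples. With $p=(a-1)/2$, $q=(b-1)/2$ and $N=p+q$, define
\[
\Lambda(s,u,t)=p\log\frac{pS}{NS_1}+q\log\frac{qS}{NS_2}.
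\]
Here and below, a term whose coefficient $p$, $q$ or $N$ is zero is omitted. The statistic is unchanged by an affine map of the data or by exchanging the two parts.

Call $(s,u,t)$ \emph{$h$-significant} if $\Lambda(s,u,t)\ge h+3\log m$. The procedure with threshold $h$ is $\tau^h_0=1$ and
\[
\tau^h_k=\min\{t:\ \text{some }(s,u,t)\text{ with }s\ge\tau^h_{k-1}\text{ is $h$-significant}\}.
\]

\subsection{Practical implementation}

Given $\gamma$, let $h_\gamma\ge2$ solve $24h^2e^{-h}=1/\gamma$, so that $h_\gamma=L+2\log L+O(1)$. We write $\tau=\tau^{h_\gamma}$. No drift, initial distribution or minimum change size has to be supplied.

Each value of $\Lambda$ is computed in constant time from running sums of $X_i$ and $X_i^2$. Restricting the scan to $m\le w$ gives $O(w)$ memory and $O(w^2)$ operations per sample. All results below remain true for this version if $w$ is at least twice the longest segment considered.

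\section{Theoretical results: delay and spacing versus false alarm rate}\label{sec:theory}

The first result is not asymptotic. It compares the scan with an arbitrary valid procedure on the same data.

\begin{theorem}\label{thm:dom}
Let $h\ge2$.
\begin{enumerate}
\item[(a)] The procedure $\tau^h$ is $\gamma$-valid whenever $24h^2e^{-h}\le1/\gamma$.
\item[(b)] Let $T$ be $\gamma$-valid, for any $\gamma\geq1$. Consider a signal with $n_0,\ldots,n_K\le n$ and $J(\theta_{k-1},\theta_k)\le\bar J$ for $1\le k\le K$. Outside an event of probability at most
\begin{equation}\label{eq:err}
CKh^2\bigl(ne^{-h}+n^7e^{2\bar J+h}/\gamma\bigr),
\end{equation}
where $C$ is an absolute constant, we have $\nu_k\le\tau^h_k\le T_k$ for all $k\le\min\{M(T),K\}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:shift}
Suppose $K$ and $n$ are at most polynomial in $L$ and $\bar J$ is bounded. Then \eqref{eq:err} tends to zero for $h=L-c\log L$ with $c$ large. So reusing data from before the last alarm, or knowing the signal, is worth at most a threshold shift of $O(\log\log\gamma)$.
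\end{remark}

The next result characterizes the signals that can be tracked, and gives the optimal delays.

\begin{theorem}\label{thm:fluid}
Fix $\theta_0,\ldots,\theta_K$ and let $n_k/L\to x_k\in(0,\infty)$ for $0\le k\le K$. Define
\[
\cI=\max_{y\in[0,x_0]\times\cdots\times[0,x_K]}\ \min_{1\le k\le K}G_k(x_{k-1}-y_{k-1},\,y_k).
\]
\begin{enumerate}
\item[(a)] If $\cI<1$, then $\PP(M(T)\ge K)\to0$ for all $\gamma$-valid procedures $T$.
\item[(b)] If $\cI>1$, the recursion
\begin{equation}\label{eq:rec}
d_0=0,\qquad G_k(x_{k-1}-d_{k-1},\,d_k)=1
\end{equation}
determines numbers $d_k\in(0,x_k)$, $1\le k\le K$. We have $\PP(M(\tau)\ge K)\to1$ and $(\tau_k-\nu_k)/L\to d_k$ in probability. For all $\gamma$-valid $T$, all $k\le K$ and all $\varepsilon>0$,
\[
\PP\bigl(M(T)\ge k,\ T_k-\nu_k\le(d_k-\varepsilon)L\bigr)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The criterion says that each segment must be divided between the changes at its two ends, so that every change receives information $\log\gamma$. Replacing $y_k$ by $x_k-y_k$ shows that $\cI$ is the same for a signal and for its time reversal, in which every change has the opposite direction.
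\end{remark}

This gives a sharp spacing threshold. The positive part is uniform over all means and variances.

\begin{corollary}\label{cor:spacing}
Fix $J_0>0$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, uniformly over signals with $J(\theta_{k-1},\theta_k)\ge J_0$ and $n_k\ge(1+\varepsilon)L/J_0$ for all $k$,
\[
\PP\Bigl(0\le\tau_k-\nu_k<\frac{(1+\varepsilon)L}{2J_0}\ \text{ for all $k$ with }\nu_k\le\gamma^c\Bigr)\to1 .
\]
\item[(b)] Let the signal switch every $\lfloor(1-\varepsilon)L/J_0\rfloor$ samples between any two parameters with $J=J_0$. Then $\PP(M(T)\ge\lceil2/\varepsilon\rceil)\to0$ for all $\gamma$-valid $T$.
\end{enumerate}
\end{corollary}

We next ask how long tracking can last. The \emph{alternating signal} has $n_k=n$ and $\theta_{k+2}=\theta_k$ for all $k$, with $\theta_0,\theta_1$ fixed. Write $J=J(\theta_0,\theta_1)$. Above the threshold, a change is missed only after one or more alarms have been unusually late. Define
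\begin{align*}
c_k(a,b)&=\inf\{aD(\phi\|\theta_{k-1})+bD(\phi'\|\theta_k):\ G(a,b;\phi,\phi')\le1\},\\
\cE(x)&=\inf\sum_{k=1}^Kc_k(x-d_{k-1},\,d_k).
\end{align*}
The second infimum is over all $K\ge1$ and all \emph{paths}, that is, sequences $d_0,\ldots,d_K\in[0,x]$ with $d_0=0$ and $d_K=x$.

\begin{theorem}\label{thm:exponent}
For the alternating signal with $n/L\to x>1/J$, we have $0<\cE(x)<\infty$. For every $\varepsilon>0$ and all $\gamma$-valid $T$,
\[
\PP\bigl(M(T)\ge\gamma^{\cE(x)+\varepsilon}\bigr)\to0,\qquad
\PP\bigl(M(\tau)\ge\gamma^{\min\{\cE(x),1\}-\varepsilon}\bigr)\to1 .
\]
\end{theorem}

Thus $\cE(x)$ is the optimal exponent when it is at most one. Otherwise the scan runs without error for $\gamma^{1-o(1)}$ samples, which is as long as \eqref{eq:valid} rules out a false alarm.

For the critical case, let $\omega=\omega_{1/2}$ and $v=v_{1/2}$ be as in \eqref{eq:G} for the pair $\theta_0,\theta_1$. Put $\alpha_k=D(\theta_k\|\omega)$ and
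\[
\iota=\frac{(\mu_1-\mu_0)^2}{v}+\frac{(\sigma_1^2-\sigma_0^2)^2}{2v^2},\qquad
A=\frac\iota8\Bigl(\frac1{\alpha_0}+\frac1{\alpha_1}\Bigr)^2,\qquad
V=\frac12\sum_{i=0}^1\operatorname{Var}_{\theta_i}\Bigl(\log\frac{f_{\theta_i}}{f_\omega}(X)\Bigr).
\]

\begin{theorem}\label{thm:window}
For the alternating signal, suppose $(L-nJ)/n^{1/3}\to\beta\in\mathbb R$. Let $\zeta$ be the time at which the diffusion
\[
dY_t=(\beta+AY_t^2)\,dt+\sqrt V\,dZ_t,\qquad Y_0=-\infty,
\]
reaches $+\infty$, where $Z$ is a standard Brownian motion. Then $M(\tau)/n^{1/3}\to\zeta$ in distribution. For all $\gamma$-valid $T$ and all $t>0$,
\[
\limsup\PP\bigl(M(T)\ge tn^{1/3}\bigr)\le\PP(\zeta\ge t).
\]
\end{theorem}

By Feller's test, $-\infty$ is an entrance boundary and $0<\zeta<\infty$ almost surely.

\subsection{Comparison to CUSUM results}

Since $G(a,b;\theta,\theta')\to bD(\theta'\|\theta)$ as $a\to\infty$, the recursion \eqref{eq:rec} returns the asymmetric CUSUM delays when the segments are long.

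At the other extreme the optimal delays become symmetric. For the alternating signal with $xJ>1$, the even and odd terms of \eqref{eq:rec} increase to limits $\bar d_0,\bar d_1\le x/2$. They satisfy $G_1(x-\bar d_0,\bar d_1)=G_1(\bar d_0,x-\bar d_1)=1$. The two arguments sum to $(x,x)$, and $G_1(x,x)=2xJ$. Because $\log v_\lambda$ is strictly concave, superadditivity is strict unless the arguments are proportional. Hence both limits tend to $1/(2J)$ as $xJ\downarrow1$.

The symmetric quantity used in \cite{adx} is $D(\theta\|\theta')+D(\theta'\|\theta)$. It is close to $8J$ for small changes. For equal means and a large variance ratio $r$, however, it grows like $r/2$, while $J$ grows like $\frac14\log r$. We do not use the delay formula of \cite[Theorem 5.1 and Corollary 5.1]{adx}. Its coefficient of $\log\gamma$ tends to zero as the window grows, so by Lorden's bound \cite{lorden} it cannot hold as $\gamma\to\infty$ for a large fixed window.

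\subsection{Sketch of the proofs}

The key observation is that every alarm needs fresh evidence. Just before the previous alarm, the signal could have moved to a value $\phi$ and stayed there. Older data cannot exclude this, and the next alarm would then be false. Averaging \eqref{eq:valid} over $\phi$ shows that the interval between consecutive alarms of any valid procedure is significant. The scan always takes the earliest significant interval, so it stays ahead. This proves Theorem~\ref{thm:dom}, and replacing $\Lambda$ by $G$ gives Theorem~\ref{thm:fluid}.

For the alternating signal, two steps of \eqref{eq:rec} form a convex map. Above the threshold it has a stable and an unstable fixed point, and $\cE(x)$ is the cost of moving from the first to the second. At the threshold the two points merge. The delays then pass through a bottleneck with quadratic drift and Gaussian noise, which gives Theorem~\ref{thm:window}.

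\section{Numerical illustration}\label{sec:numbers}

The following numbers are evaluations of the limiting formulas, not simulations. Take the pair $\theta_0=(1,1)$, $\theta_1=(2,2)$ from \cite{adx}, and measure time in units of $\log\gamma$. With known distributions, the CUSUM delays are $1.53$ from $\theta_0$ to $\theta_1$ and $2.89$ in the other direction. Here $J=0.1065$. The first change can be caught once the spacing exceeds $4.69$, but sustained tracking needs spacing $9.39$. The recursion \eqref{eq:rec} gives the following optimal delays.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Spacing & $d_1$ & $d_2$ & $d_3$ & $d_4$\\
\midrule
$x=12$ & 2.13 & 3.59 & 2.53 & 3.62\\
$x=8$ & 2.62 & 4.38 & missed & \\
\bottomrule
\end{tabular}
\end{center}

At spacing $8$, which is almost three times the longer CUSUM delay, no valid procedure tracks the first three changes.

\section{Conclusion}

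One threshold is enough for repeated changes in the mean and variance of a Gaussian signal. The optimal delays are coupled through \eqref{eq:rec}, and the symmetric divergence \eqref{eq:J} sets the highest rate of change that can be followed. The results assume independent Gaussian data, and they describe delays in probability. The converse bounds use the fact that \eqref{eq:valid} holds for all signals, including those that pass briefly through an intermediate level. A weaker constraint could allow a smaller constant. It is open whether the same limits can be reached at constant cost per sample.

\appendix
\section*{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Appendix~\ref{app:dom}. The \emph{moment coordinates} of a Gaussian are $(\mu,\mu^2+\sigma^2)$. In these coordinates $D(\cdot\|\theta)$ is smooth, has a positive definite Hessian, and has compact sublevel sets. By Cram\'er's theorem \cite{dz}, the maximum likelihood estimate from $m$ samples of $f_\theta$ satisfies a large deviation principle with speed $m$ and rate function $D(\cdot\|\theta)$.

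\section{Proof of Theorem \ref{thm:dom}}\label{app:dom}

\subsubsection*{The false alarm rate}

Suppose $X_s,\ldots,X_t$ are identically distributed and $p,q>0$. Then $(S_1,S_2,S-S_1-S_2)/S$ has the Dirichlet law with parameters $(p,q,\frac12)$. Put $g_1(z)=\Gamma(z+1)e^zz^{-z}$ and $g_2(z)=\Gamma(z+\frac12)e^zz^{-z}$. For $0<r\le1$, the formula for Dirichlet moments gives
\[
\EE e^{(1-r)\Lambda}
=\Bigl(\frac{p^pq^q}{N^N}\Bigr)^{1-r}\frac{\Gamma(rp)\Gamma(rq)\Gamma(N+\frac12)}{\Gamma(p)\Gamma(q)\Gamma(rN+\frac12)}
=\frac{g_1(rp)}{r\,g_1(p)}\cdot\frac{g_1(rq)}{r\,g_1(q)}\cdot\frac{g_2(N)}{g_2(rN)} .
\]
The digamma inequality $\psi(z+\frac12)>\log z$ shows that $g_1$ and $g_2$ are increasing. Also $g_2(0+)=\sqrt\pi$ and $g_2(\infty)=\sqrt{2\pi}$. So the expectation is at most $\sqrt2/r^2$. If one of $p,q$ is zero, its factor is absent, and if both are zero then $\Lambda=0$. The bound therefore holds in all cases.

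Markov's inequality with $r=2/z$ gives $\PP(\Lambda\ge z)\le3z^2e^{-z}$ for $z\ge2$. A false alarm at time $t$ requires a significant triple that ends at $t$ and lies in one segment. There are fewer than $m$ such triples of length $m$. The probability is thus at most
\[
\sum_{m\ge2}3m^{-2}(h+3\log m)^2e^{-h}\le3h^2e^{-h}\sum_{m\ge2}\frac{(1+1.5\log m)^2}{m^2}\le24h^2e^{-h},
\]
as the last sum equals $7.93\ldots$\,. This proves (a).

\subsubsection*{Every alarm needs fresh evidence}

Let $\nu_{k-1}\le s<\nu_k\le t<\nu_{k+1}$, and write $\theta_{k-1}=(\mu,\sigma^2)$ and $\theta_k=(\mu',\sigma'^2)$. Let $\ell(s,t)$ be the log-likelihood of $X_s,\ldots,X_t$ under the true signal. Expanding the Gaussian densities gives
\begin{equation}\label{eq:star}
\ell(s,t)=\Lambda(s,\nu_k,t)-N\log\frac{\pi eS}N-\log(2\pi\sigma\sigma')-\xi_1-\xi_2 .
\end{equation}
Here, with $\bar X_1$ the mean of the left part and $w_1=S_1/(2p\sigma^2)$,
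\[
\xi_1=\frac{a(\bar X_1-\mu)^2}{2\sigma^2}+p(w_1-1-\log w_1)\ge0,
\]
and $\xi_2\ge0$ is defined in the same way from the right part.

\begin{lemma}\label{lem:evidence}
In the setting of Theorem~\ref{thm:dom}(b), outside an event of probability at most \eqref{eq:err}, the triple $(T_{k-1},\nu_k,T_k)$ is $h$-significant for all $1\le k\le\min\{M(T),K\}$.
\end{lemma}

\begin{proof}
Outside an event of probability $4Kne^{-h}$, every observation before $\nu_{K+1}$ is within $\sqrt{2h}$ standard deviations of its mean. Fix $k,s,t$ as above. Put $\bar\mu=(\mu+\mu')/2$ and $R=3\sqrt{hv_{1/2}}$, so that $R^2/(\sigma\sigma')\le9he^{2\bar J}$. Since $|\mu-\mu'|/2\le\sqrt{v_{1/2}}$ and $\sigma,\sigma'\le\sqrt{2v_{1/2}}$, it suffices to bound the probability of
\[
F=\{T_{k-1}=s,\ T_k=t,\ \Lambda(s,\nu_k,t)<h+3\log m,\ |X_i-\bar\mu|\le R\text{ for }s\le i\le t\}.
\]

On $F$ we have $S\le mR^2$. Let $\bar X$ be the mean of $X_s,\ldots,X_t$. Put $\tilde\sigma^2=S/(2N)$ if $N>0$, and $\tilde\sigma=R$ if $N=0$. In both cases $S/(2\tilde\sigma^2)\le N+1=m/2$. Consider the Gaussians $\phi$ whose mean and standard deviation satisfy
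\[
|\mu_\phi-\bar X|\le\tilde\sigma/\sqrt m,\qquad\tilde\sigma\le\sigma_\phi\le(1+1/m)\tilde\sigma .
\]
They form a rectangle of area $2\tilde\sigma^2m^{-3/2}$ inside the nonrandom box $\mathcal B=\{|\mu_\phi-\bar\mu|\le2R,\ 0<\sigma_\phi\le3R\}$. Each of them satisfies
\[
\prod_{i=s}^tf_\phi(X_i)\ge(2\pi\tilde\sigma^2)^{-N-1}(1+1/m)^{-m}e^{-N-3/2}
\ge\frac{e^{-5/2}}{2\pi\tilde\sigma^2}\exp\Bigl(-N\log\frac{\pi eS}N\Bigr).
\]
Integrating over the rectangle and using \eqref{eq:star}, we find that on $F$
\begin{equation}\label{eq:mix}
e^{\ell(s,t)}\le\frac{Cm^{9/2}e^h}{\sigma\sigma'}\int_{\mathcal B}\prod_{i=s}^tf_\phi(X_i)\,d\mu_\phi\,d\sigma_\phi .
\end{equation}

Let $\PP_\phi$ be the law of the signal that agrees with the true one before $s$ and equals $\phi$ from $s$ on. Under $\PP_\phi$, the event $F$ implies a false alarm at time $t$, so $\PP_\phi(F)\le1/\gamma$. The event $F$ depends only on $X_1,\ldots,X_t$ and the randomization of $T$. By \eqref{eq:mix} and Fubini's theorem,
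\[
\PP(F)\le\frac{Cm^{9/2}e^h}{\sigma\sigma'}\cdot\frac{12R^2}\gamma\le\frac{Chn^{9/2}e^{2\bar J+h}}\gamma .
\]
Summing over the at most $Kn^2$ choices of $(k,s,t)$ completes the proof.
\end{proof}

\subsubsection*{Comparing the two procedures}

By (a), the probability that $\tau^h$ has a false alarm before $\nu_{K+1}$ is at most $48Knh^2e^{-h}$. Exclude this event and the one in Lemma~\ref{lem:evidence}. Suppose $k\le\min\{M(T),K\}$ and $\nu_{k-1}\le\tau^h_{k-1}\le T_{k-1}$, as holds for $k=1$. The triple $(T_{k-1},\nu_k,T_k)$ is significant and is available to the scan, so $\tau^h_k\le T_k$. This alarm is not false, so $\tau^h_k\ge\nu_k$. Part (b) follows by induction. \qed

\section{Proofs of Theorem \ref{thm:fluid} and Corollary \ref{cor:spacing}}

\subsubsection*{A uniform approximation}

\begin{lemma}\label{lem:approx}
Suppose the parameters lie in a fixed finite set, and consider the first $O(L)$ segments, each of length $O(L)$. With probability tending to one, the following hold simultaneously in this range. For every interval $I$ and $r=1,2$,
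\begin{equation}\label{eq:bern}
\Bigl|\sum_{i\in I}(X_i^r-\EE X_i^r)\Bigr|\le C\bigl(\sqrt{|I|\log L}+\log L\bigr).
\end{equation}
For all $\nu_{k-1}\le s<\nu_k\le t<\nu_{k+1}$,
\begin{align}
\Lambda(s,\nu_k,t)&=\ell(s,t)-\max_\phi\sum_{i=s}^t\log f_\phi(X_i)+O(\log L),\label{eq:B1}\\
\Lambda(s,\nu_k,t)&=G_k(a,b)+O(\sqrt L\log L).\label{eq:B2}
\end{align}
\end{lemma}

\begin{proof}
There are $O(L^2)$ observations and $O(L^4)$ intervals, so \eqref{eq:bern} follows from Bernstein's inequality and a union bound. By the Chernoff bounds for normal and chi-square variables, each of the two terms of $\xi_1$ exceeds $z$ with probability at most $2e^{-z}$. So we may assume $\xi_1,\xi_2=O(\log L)$ for all triples. We may also assume $|X_{i+1}-X_i|\ge L^{-3}$ for all $i$. Then $|\log S|=O(\log L)$ for all triples.

The maximum in \eqref{eq:B1} equals $-(N+1)\log(\pi eS/(N+1))$. This differs from $-N\log(\pi eS/N)$ by $O(\log L)$, so \eqref{eq:B1} follows from \eqref{eq:star}.

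If $m\ge\sqrt L$, then \eqref{eq:bern} gives $S/m=v_\lambda+O(\sqrt{\log L/m})$. Up to errors $O(\sqrt{L\log L})$, the maximum is then $-\frac m2\log(2\pi ev_\lambda)$, and $\ell(s,t)$ is $-\frac a2\log(2\pi e\sigma^2)-\frac b2\log(2\pi e\sigma'^2)$. This gives \eqref{eq:B2}. If $m<\sqrt L$, then the maximum, $\ell(s,t)$ and $G_k(a,b)$ are each $O(\sqrt L\log L)$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:fluid}}

Let $T$ be $\gamma$-valid and put $y_k=(T_k-\nu_k)/L$. Apply Lemma~\ref{lem:evidence} with $h=L-c\log L$ for a large $c$, and then \eqref{eq:B2}. With probability tending to one,
\begin{equation}\label{eq:feas}
G_k\bigl(n_{k-1}/L-y_{k-1},\,y_k\bigr)\ge1-o(1)\qquad\text{for all }1\le k\le\min\{M(T),K\}.
\end{equation}
If $\cI<1$, uniform continuity shows that this is incompatible with $M(T)\ge K$ for large $\gamma$. This proves (a).

Let $\cI>1$ and let $y^*$ attain the maximum. If $d_{k-1}\le y^*_{k-1}$, then $G_k(x_{k-1}-d_{k-1},y_k^*)>1$, so \eqref{eq:rec} has a unique root $d_k\in(0,y^*_k)$. The recursion is therefore well defined. By \eqref{eq:feas} and strict monotonicity, $y_{k-1}\ge d_{k-1}-o(1)$ implies $y_k\ge d_k-o(1)$. This proves the lower bound, which also applies to $\tau$.

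For the upper bound, suppose $(\tau_{k-1}-\nu_{k-1})/L\to d_{k-1}$ and $\PP(M(\tau)\ge k-1)\to1$. For small $\varepsilon>0$, \eqref{eq:B2} shows that $(\tau_{k-1},\nu_k,\nu_k+\lfloor(d_k+\varepsilon)L\rfloor)$ is $h_\gamma$-significant with probability tending to one. A false alarm before $\nu_{K+1}$ has probability $O(L/\gamma)$. Hence $\nu_k\le\tau_k\le\nu_k+(d_k+\varepsilon)L<\nu_{k+1}$ with probability tending to one, which completes the induction. \qed

\subsubsection*{Proof of Corollary \ref{cor:spacing}}

For (a), let $\rho(\theta,\theta')$ be the hyperbolic distance between the points $(\mu/\sqrt2,\sigma)$ and $(\mu'/\sqrt2,\sigma')$ of the upper half-plane. Then \eqref{eq:J} reads $J=\frac12\log\cosh\rho$. Put $l=\lfloor(1+\varepsilon)L/(2J_0)\rfloor$. The triples $(\nu_k-l,\nu_k,\nu_k+l-1)$ use disjoint observations. On each of them
\[
\Lambda=(l-1)\log\frac S{2\sqrt{S_1S_2}}=2(l-1)J(\hat\theta,\hat\theta'),
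\]
where $\hat\theta,\hat\theta'$ are the maximum likelihood estimates from the two halves.

By the triangle inequality there is $\eta=\eta(J_0,\varepsilon)>0$ such that $\Lambda\ge(1+\varepsilon/2)L-O(1)$ whenever both estimates are within $\rho$-distance $\eta$ of the true values. Affine maps of the data are isometries of $\rho$, so the law of $\rho(\hat\theta,\theta)$ does not depend on $\theta$. By Cram\'er's theorem, $\PP(\rho(\hat\theta,\theta)>\eta)\le\gamma^{-2c}$ for some $c\in(0,\frac12)$ and all large $\gamma$. With probability at least $1-2\gamma^{-c}-\gamma^{c-1}$, all these triples with $\nu_k\le\gamma^c$ are thus significant, and there is no false alarm up to time $\gamma^c$. Induction gives $\nu_k\le\tau_k<\nu_k+l$.

For (b), put $x=(1-\varepsilon)/J_0$ and $K=\lceil2/\varepsilon\rceil$. In the first $K+1$ segments, each parameter occupies a total length of at most $(K+2)x/2$. By superadditivity, $\sum_kG_k(x-y_{k-1},y_k)\le(K+2)xJ_0$ for every $y$. So $\cI\le(1+2/K)(1-\varepsilon)<1$, and Theorem~\ref{thm:fluid}(a) applies. \qed

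\section{Proof of Theorem \ref{thm:exponent}}

Write $\cE=\cE(x)$. We call $c_k(x-d_{k-1},d_k)$ the cost of step $k$ of a path.

\subsubsection*{The cost of one step}

The function $c_k$ is finite and nondecreasing in each argument. It vanishes if $G_k(a,b)\le1$. If $G_k(a,b)>1$, then $a,b>0$, and compactness of the sublevel sets of $D$ shows that the infimum is attained and positive. The same compactness gives lower semicontinuity.

Suppose $G(a,b;\phi,\phi')\le1$, with minimizer $\omega'$ in \eqref{eq:G}. Move $\phi$ and $\phi'$ a fraction $\eta$ of the way to $\omega'$ in moment coordinates. By convexity of $D(\cdot\|\omega')$, the new pair has $G\le1-\eta$. So the constraint defining $c_k$ may be made strict, and this gives upper semicontinuity. Thus $c_k$ is continuous.

Every path has a step with $d_{k-1}\le x/2\le d_k$. Since $G_k(x/2,x/2)=xJ>1$, we get $0<\cE<\infty$.

We also claim that, uniformly over integers $1\le a,b\le n$,
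\begin{equation}\label{eq:LD}
\PP\bigl((\nu_k-a,\nu_k,\nu_k+b-1)\text{ is not $h_\gamma$-significant}\bigr)\le\gamma^{-c_k(ax/n,\,bx/n)+o(1)} .
\end{equation}
By continuity and compactness, it suffices to treat sequences with $(a,b)/L\to(a',b')$ and $c_k(a',b')>0$. Take $0<z<c_k(a',b')$. On the compact set $\{a'D(\phi\|\theta_{k-1})+b'D(\phi'\|\theta_k)\le z\}$, the minimum of $G(a',b';\phi,\phi')$ exceeds one. If the pair of maximum likelihood estimates lies in this set, then $\Lambda=G(a,b;\hat\theta,\hat\theta')+O(1)$, and the triple is significant for large $\gamma$. By Cram\'er's theorem the pair lies outside the set with probability at most $\gamma^{-z+o(1)}$. This proves \eqref{eq:LD}.

\subsubsection*{No procedure lasts longer}

Choose a path $d_0,\ldots,d_K$ and parameters $\phi_k,\phi_k'$ such that
\[
G(x-d_{k-1},d_k;\phi_k,\phi_k')<1\ \text{ for all }k,\qquad
\sum_{k=1}^K\bigl[(x-d_{k-1})D(\phi_k\|\theta_{k-1})+d_kD(\phi_k'\|\theta_k)\bigr]<\cE+\frac\varepsilon2 .
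\]
For even $j\ge2$, put $z_k=\nu_{j+k}+\lfloor d_kn/x\rfloor$. The intervals $I_k=[z_{k-1},z_k)$ partition $[\nu_j,\nu_{j+K+1})$. Let $\QQ_j$ be the law obtained by changing the signal on each $I_k$, to $\phi_k$ before $\nu_{j+k}$ and to $\phi_k'$ afterwards. Throughout, $M=M(T)$ is computed from the original change points.

Fix $k$, and modify $\QQ_j$ further by making the signal constant on $I_k$, equal to the minimizer in $G(x-d_{k-1},d_k;\phi_k,\phi'_k)$. Under this modified law, two alarms in $I_k$ imply a false alarm there, which has probability at most $2n/\gamma$. The log-likelihood ratio of $\QQ_j$ against the modified law, divided by $L$, converges in $\QQ_j$-probability to a constant less than one. Its law does not depend on $j$. Hence, for some $\eta>0$,
\[
\QQ_j(\text{two alarms in }I_k)\le\gamma^{1-\eta}\cdot2n/\gamma+o(1)\to0
\]
uniformly in $j$.

If $M\ge j+K$, then $T_j\ge z_0$ and $T_{j+K}<z_K$. For the first $k$ with $T_{j+k}<z_k$, both $T_{j+k-1}$ and $T_{j+k}$ lie in $I_k$. So $\QQ_j(M\ge j+K)\le\delta$, where $\delta\to0$ does not depend on $j$. By the law of large numbers we may also assume $\QQ_j(d\QQ_j/d\PP>\gamma^{\cE+\varepsilon/2})\le\delta$. The event $\{M\ge j-1\}$ is decided before time $\nu_j$, so it has the same probability under $\PP$ and $\QQ_j$. Therefore
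\[
\PP(j-1\le M<j+K)\ge\gamma^{-\cE-\varepsilon/2}\bigl(\PP(M\ge j-1)-2\delta\bigr).
\]
These events are disjoint as $j$ ranges over the positive multiples of $2K+2$ up to $\gamma^{\cE+\varepsilon}$. Summing gives $\PP(M\ge\gamma^{\cE+\varepsilon})\le2\delta+O(\gamma^{-\varepsilon/2})\to0$.

\subsubsection*{Reduction to short paths}

\begin{lemma}\label{lem:short}
For every $\varepsilon>0$ there is $K_0$ such that every path contains a run of at most $K_0$ consecutive steps with total cost at least $\cE-\varepsilon$.
\end{lemma}

\begin{proof}
Let $F_k(d)=\inf\{b:G_k(x-d,b)\ge1\}$ for $0\le d<x$, and $F_k(d)=\infty$ for $d\ge x$. By the properties of $G$, this map into $(0,\infty]$ is nondecreasing, convex and continuous. Step $k$ from $d$ to $d'$ is free exactly when $d'\le F_k(d)$.

The map $\Phi=F_2\circ F_1$ has the same three properties. Moreover $\Phi(0)>0$, $\Phi(x/2)<x/2$ and $\Phi(x)=\infty$. So $\Phi$ has exactly two fixed points $y^-<y^+$ in $(0,x)$. Between them $\Phi(y)<y$, and outside them $\Phi(y)>y$.

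Group the steps in pairs, appending a free step from $x$ to $x$ if necessary. The least cost of a pair is
\[
\kappa(y,y')=\min_{z\in[0,x]}\{c_1(x-y,z)+c_2(x-z,y')\}.
\]
This function is continuous, nonincreasing in $y$ and nondecreasing in $y'$. It vanishes exactly when $y'\le\Phi(y)$. Also $\cE$ is the infimum of the total $\kappa$-cost of chains from $0$ to $x$.

Choose a small $\eta>0$ with $\kappa(y^\pm-\eta,y^\pm+\eta)\le\varepsilon/2$. Iterating $\Phi$, one can go for free from $0$ to $y^--\eta$, and from $y^++\eta$ to $x$. Hence every chain from $[0,y^-+\eta]$ to $[y^+-\eta,x]$ costs at least $\cE-\varepsilon$.

On $I=[y^-+\eta,y^+-\eta]$ we have $\Phi(y)\le y-2\eta'$ for some $\eta'>0$. By compactness, a move from $y\in I$ to a point $y'\ge y-\eta'$ costs at least a positive constant. Any $\lceil x/\eta'\rceil+1$ consecutive moves within $I$ include such a move. So there is $K_1$ such that any $K_1$ consecutive moves within $I$ cost at least $\cE$.

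Now take the first visit of $d_0,d_2,d_4,\ldots$ to $[y^+-\eta,x]$, and its last earlier visit to $[0,y^-+\eta]$. If they are at most $K_1+1$ moves apart, use the run between them. Otherwise there are $K_1$ consecutive moves within $I$. Thus $K_0=2K_1+2$ works.
\end{proof}

\subsubsection*{The scan lasts this long}

Let $\bar k=\gamma^{\min\{\cE,1\}-2\varepsilon}$, with $\varepsilon$ small. The probability of a false alarm in the first $(\bar k+2)n$ samples tends to zero. Suppose there is none, and that $M=M(\tau)<\bar k$. Then $\tau_{M+1}\ge\nu_{M+2}$.

Put $z_k=\tau_k$ for $k\le M$, and $z_{M+1}=\nu_{M+2}$. The numbers $d_k=(z_k-\nu_k)x/n$ form a path. Whenever $z_k>\nu_k$, the triple $(z_{k-1},\nu_k,z_k-1)$ is not significant. When $z_k=\nu_k$, step $k$ is free.

By Lemma~\ref{lem:short}, some run of at most $K_0$ steps costs at least $\cE-\varepsilon$. There are at most $(\bar k+1)K_0(n+1)^{K_0+1}$ choices for the position of this run, its length and its times $z_k$. For each fixed choice the triples use disjoint observations. By \eqref{eq:LD}, the probability that none is significant is at most $\gamma^{-\cE+\varepsilon+o(1)}$. The union bound is at most $\gamma^{-\varepsilon+o(1)}\to0$. \qed

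\section{Proof of Theorem \ref{thm:window}}

We prove that $M(\tau^h)/n^{1/3}\to\zeta$ in distribution for every choice $h=L+O(\log L)$. The choice $h=h_\gamma$ gives the first claim. The second then follows from Theorem~\ref{thm:dom}(b) with $K=n$ and $h=L-c\log L$, as in Remark~\ref{rem:shift}.

Write $\tau_k=\tau^h_k$ and $M=M(\tau^h)$, and put $a_k=\nu_k-\tau_{k-1}$ and $b_k=\tau_k-\nu_k+1$. The procedure $\tau^h$ is itself $\gamma'$-valid with $\gamma'=e^h/(24h^2)$. So Lemma~\ref{lem:evidence} applies to it, with a threshold $h-c\log L$. We may therefore work on an event, of probability tending to one, on which the following hold for the first $n+1$ segments. There is no false alarm, the conclusions of Lemma~\ref{lem:approx} hold, and
\begin{equation}\label{eq:low}
\Lambda(\tau_{k-1},\nu_k,\tau_k)\ge L-O(\log n)\qquad\text{for }1\le k\le\min\{M,n\}.
\end{equation}
By \eqref{eq:B2}, this implies $a_k,b_k\ge cn$.

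\subsubsection*{A telescoping identity}

Let $W_t$ be the log-likelihood ratio of $X_1,\ldots,X_t$ for the true signal against the constant signal $\omega$. Let $Q(s,t)=mD(\hat\theta\|\omega)$, where $\hat\theta$ is the maximum likelihood estimate from $X_s,\ldots,X_t$. Then \eqref{eq:B1} reads
\[
\Lambda(s,\nu_k,t)=W_t-W_{s-1}-Q(s,t)+O(\log n).
\]
For $m\ge cn$, \eqref{eq:bern} shows that removing one observation changes $W$ and $Q$ by $O(\log n)$. The triple $(\tau_{k-1},\nu_k,\tau_k-1)$ is not $h$-significant. Together with \eqref{eq:low}, this gives $\Lambda(\tau_{k-1},\nu_k,\tau_k)=L+O(\log n)$. With $Q_k=Q(\tau_{k-1},\tau_k)$, we obtain
\begin{equation}\label{eq:tele}
W_{\tau_k}-W_{\tau_{k-1}}=L+Q_k+O(\log n),\qquad G_k(a_k,b_k)=nJ+o(n).
\end{equation}

We next expand $Q_k$. By \eqref{eq:bern}, $\hat\theta$ is within $O(\sqrt{\log n/n})$ of $\omega_\lambda$, where $|\lambda-\frac12|=|b_k-a_k|/(2m)$. The gradient of $D(\cdot\|\omega)$ vanishes at $\omega$. So replacing $\hat\theta$ by $\omega_\lambda$ changes $Q_k$ by at most
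\[
C|b_k-a_k|\sqrt{\frac{\log n}n}+C\log n\le\frac{C(b_k-a_k)^2}{n\log n}+C\log^2n .
\]
The ratio $D(\omega_\lambda\|\omega)/(\lambda-\frac12)^2$ lies between two positive constants. It tends to $\iota/2$ as $\lambda\to\frac12$, since $\iota$ is the Fisher information of the family $\omega_\lambda$ at that point. Hence
\begin{equation}\label{eq:Q}
Q_k=\chi_k\frac{(b_k-a_k)^2}n+O(\log^2n),
\end{equation}
where $c\le\chi_k\le C$, and $\chi_k=\iota/8+o(1)$ when $a_k,b_k=n/2+o(n)$.

\subsubsection*{Rescaling}

Let $t_k=\nu_k+\lfloor n/2\rfloor$ and $e_k=\tau_k-t_k$. Then $a_k=n/2-e_{k-1}+O(1)$ and $b_k=n/2+e_k+O(1)$. Put $\delta=n^{-1/3}$ and
\[
y_k=\frac{\alpha_ke_k}{n^{2/3}},\qquad
U_k=y_0+\frac1{n^{2/3}}\sum_{i=1}^kQ_i,\qquad
B_n(k\delta)=\frac{kL-(W_{t_k}-W_{t_0})}{n^{2/3}},
\]
with $B_n$ interpolated linearly. The sequence $U_k$ is nondecreasing, and $U_0\to-\infty$.

The increments $W_{t_k}-W_{t_{k-1}}$ are independent. Each has mean $nJ+O(1)$ and variance $nV+O(1)$, and is a sum of $n$ independent terms with bounded third moments. By the functional central limit theorem, $B_n$ converges in law to $B(t)=\beta t+\sqrt VZ_t$.

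Fix $H>0$ and let $k^*=\min\{M,\lfloor H/\delta\rfloor\}$. By Skorokhod's representation and passage to subsequences, we may assume that almost surely $B_n\to B$ uniformly on $[0,H]$, and that the events above hold for all large $n$. The rest of the argument is deterministic.

By \eqref{eq:bern}, $W_{\tau_k}-W_{t_k}=\alpha_ke_k+O(\sqrt{n\log n})$. Summing \eqref{eq:tele} and using \eqref{eq:Q}, we get, uniformly for $k\le k^*$,
\begin{equation}\label{eq:scheme}
y_k=U_k+B(k\delta)+o(1),\qquad
U_k-U_{k-1}=\delta\Bigl[\chi_k\Bigl(\frac{y_{k-1}}{\alpha_{k-1}}+\frac{y_k}{\alpha_k}\Bigr)^2+o(1)\Bigr].
\end{equation}

\subsubsection*{Passing through the bottleneck}

Fix $R\ge2+2\sup_{[0,H]}|B|$. Call step $k\le k^*$ \emph{outer} if $U_k\le-R$ or $U_{k-1}\ge R$, and \emph{inner} otherwise.

In an outer step, $y_{k-1}$ and $y_k$ have the same sign, and $|y_i|\ge|U_i|/2$ for $i=k-1,k$. So \eqref{eq:scheme} gives $U_k-U_{k-1}\ge c\delta U_{k-1}U_k$, with $c$ independent of $R$. Equivalently, $1/U_{k-1}-1/U_k\ge c\delta$. There are therefore at most $2/(cR\delta)$ outer steps.

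In an inner step, $U_{k-1}<R$ and $U_k>-R$, so $a_k,b_k\ge n/2-o(n)$. Since $G_k(n/2,n/2)=nJ$, strict monotonicity and \eqref{eq:tele} force $a_k,b_k=n/2+o(n)$. Thus $\chi_k=\iota/8+o(1)$, and $\delta U_{k-1}$ and $\delta U_k$ are $o(1)$. Now \eqref{eq:scheme} gives
\[
U_k-U_{k-1}\le o(1)\,(1+|U_{k-1}|+|U_k|)\le o(1)\,\bigl(1+2R+2(U_k-U_{k-1})\bigr).
\]
Hence $U_k-U_{k-1}=o(1)$. Substituting this back into \eqref{eq:scheme} yields
\[
U_k-U_{k-1}=\delta\bigl[A(U_{k-1}+B(k\delta))^2+o(1)\bigr].
\]

Put $\vartheta_k=\arctan U_k$ and $\Psi(t,\vartheta)=A(\sin\vartheta+B(t)\cos\vartheta)^2$. In an inner step, $\vartheta_k-\vartheta_{k-1}=\delta[\Psi(k\delta,\vartheta_{k-1})+o(1)]$. The outer steps change $\vartheta_k$ by at most $2/R$ in total, and they occupy rescaled time $O(1/R)$. Since $R$ is arbitrary,
\[
\vartheta_k=-\frac\pi2+\delta\sum_{i=1}^k\Psi(i\delta,\vartheta_{i-1})+o(1)\qquad\text{uniformly for }k\le k^* .
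\]
The function $\Psi$ is bounded, continuous in $t$ and Lipschitz in $\vartheta$. By Gronwall's inequality, $\max_{k\le k^*}|\vartheta_k-\vartheta(k\delta)|\to0$, where $\vartheta'=\Psi(t,\vartheta)$ and $\vartheta(0)=-\pi/2$.

\subsubsection*{Identifying the limit}

The solution $\vartheta$ is nondecreasing, and has derivative $A>0$ whenever it equals $\pm\pi/2$. Until it reaches $\pi/2$, the process $Y=\tan\vartheta+B$ satisfies $dY=AY^2dt+dB$, with $Y_{0+}=-\infty$. This is the diffusion in the theorem, so $\vartheta$ crosses $\pi/2$ exactly at time $\zeta$.

Since $\vartheta_{k^*}<\pi/2$, we have $k^*\delta\le\zeta+o(1)$. Conversely, suppose $M<\lfloor H/\delta\rfloor$. There is no false alarm, so change $M+1$ is missed, and $(\tau_M,\nu_{M+1},\nu_{M+2}-1)$ is not significant. By \eqref{eq:B2}, $G_{M+1}(a_{M+1},n)\le nJ+o(n)$. Strict monotonicity forces $e_M\ge cn$. Then $U_M\to\infty$, so $\vartheta_M\to\pi/2$ and $M\delta\to\zeta$.

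In both cases $k^*\delta\to\min\{\zeta,H\}$. As $H$ is arbitrary, $M/n^{1/3}\to\zeta$ in distribution. \qed

\end{document}
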